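# Sharp Regret Transforms for Quantile Estimation via Reduction

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A conditional quantile can be estimated by fitting a predictive distribution and reading the quantile off it. Quadrianto et al. bounded the pinball regret of this reduction by a multiple of the square root of a Kullback-Leibler (KL) divergence, assuming that the predictive and the true distribution are both Gaussian. In this paper, we prove a bound that is linear in the divergence and needs neither distribution to be Gaussian. One inequality covers both directions of the KL divergence and all Rényi divergences between them, and neither of its two coefficients can be lowered. For each KL direction, we find exactly which distributions admit a linear bound. In particular, a Gaussian predictive distribution with standard deviation $\sigma_*$ has pinball regret at most $\sqrt{\pi/8}\,\sigma_*$ times its log-loss regret, at every quantile level and under every true distribution.**

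Keywords-**Quantile Regression; Learning Reductions; Regret Bounds; Gaussian Processes**

## I. Introduction

Many decisions depend on a quantile of a response variable. A retailer choosing a stock level, for example, needs an upper quantile of demand. Quantile regression [1] estimates such quantities by minimizing the pinball loss. An alternative is to *reduce* the problem to distribution modeling: fit one predictive distribution $p_*$ and report its quantiles. All levels are then obtained from a single fit, and the estimates cannot cross.

A reduction is justified by a regret transform, which converts the error of the fitted distribution into a guarantee for the reported quantile. Quadrianto et al. [2, Theorem 5] state one for Gaussian process regression. If the true distribution is $p=\mathcal N(\mu,\sigma^2)$, if $p_*$ is Gaussian, and if $KL(p_*\|p)\le\epsilon$, their bound on the regret at level $\tau$ is

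$$\sqrt{2\epsilon}\,(\tau\sigma+1)\left(|\Phi^{-1}(\tau)|+1\right),\tag{1}$$

where $\Phi$ is the standard Gaussian CDF. This leaves three questions. Is the square root necessary? What happens when the truth is not Gaussian? And can the bound be stated in terms of $KL(p\|p_*)$ or the Hellinger distance, which are the errors that likelihood-based learning controls?

We answer all three with one inequality. Under the assumptions of (1), it gives the bound $\sqrt{\pi/8}\,\sigma\epsilon$. For the median with $\sigma=1$ and $\epsilon=10^{-3}$, this lowers the guarantee from $0.067$ to $0.00063$.

Our contributions:

– A linear regret transform for both KL divergences and all intermediate Rényi divergences, with optimal coefficients (Theorem 4).

– A bound in terms of log-loss regret that assumes nothing about the truth. For every log-concave predictive distribution, its constant is optimal at every level.

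– A necessary and sufficient condition for a linear transform, uniform over levels, in each KL direction (Theorem 7).

– A high-probability guarantee for sequential prediction that holds for all levels and sample sizes at once (Corollary 8).

## II. Related Work

Langford et al. [3] reduce quantile estimation with bounded responses to classification and obtain a transform that is linear in the classification regret. Steinwart and Christmann [4] compute the excess pinball risk and relate it to the distance from the true quantile. Chai et al. [5] control the quantiles of a fitted conditional distribution when the response is bounded and its density is bounded below. Sousa and Henriques [6] record that the regret is approximately quadratic in the coverage error. This suggests a linear dependence on the KL divergence, but only in the limit of small errors.

For general decision problems, the standard conversions from log loss give the square root of a KL divergence, both for bounded losses [7] and under tail conditions [8]. Foster and Krishnamurthy [9] obtain a better bound for classification when the optimal risk is small. Painsky and Wornell [10] prove linear bounds for certain smooth proper losses on finite alphabets. The pinball loss on the real line is neither bounded nor smooth.

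One endpoint of our theorem amounts to verifying the central condition of van Erven et al. [11] for the *predictive* distribution, followed by a standard change of measure. Syring and Martin [12] use related exponential moment conditions for the pinball loss with a sufficiently small learning rate. In the log-concave case, the reciprocal of our constant is known as the learning rate that asymptotically calibrates a Gibbs posterior for a quantile [13]. Here it appears in a bound that holds at every error size.

The closest work is the bound (1) of Quadrianto et al. [2], whose estimator and notion of regret we keep. We improve its rate and remove its distributional assumptions. We also show that (1) needs a correction when $\tau<1/2$. We know of no earlier transform from KL or Rényi divergence to pinball regret with sharp constants.

## III. Quantile Estimation as a Reduction

We fix an input and omit it from the notation. Let $p$ and $p_*$ be the true and predictive densities on $\mathbb R$, with CDFs $F$ and $F_*$. For $\tau\in(0,1)$, let $q^{opt}$ and $q_\tau^*$ be any solutions of $F(q^{opt})=\tau$ and $F_*(q_\tau^*)=\tau$.

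The pinball loss is $\mathcal L_\tau(\xi)=\tau\xi+(-\xi)_+$. If $d=q-q^{opt}\ge0$, then

$$\mathcal L_\tau(y-q)-\mathcal L_\tau(y-q^{opt})=\min\{(q-y)_+,d\}-\tau d.\tag{2}$$

The regret of $q$ is the expectation of this loss difference under $p$. The difference is bounded, so no moment assumption is needed. For $q$ on either side of $q^{opt}$, integration gives the familiar formula (cf. [4])

$$\Delta\mathcal R_\tau(q)=\int_{q^{opt}}^{q}\big(F(y)-\tau\big)\,dy.\tag{3}$$

*Definition 1 (Divergences):* For $\alpha\in(0,1)$, let

$$A_\alpha=\int p^\alpha p_*^{1-\alpha}\,dy,\qquad D_\alpha(p\|p_*)=\frac{-\ln A_\alpha}{\alpha(1-\alpha)}.$$

At the endpoints, let $D_0(p\|p_*)=KL(p_*\|p)$ and $D_1(p\|p_*)=KL(p\|p_*)$.

For $\alpha>0$, $D_\alpha$ is the Rényi divergence of order $\alpha$ divided by $\alpha$. The divergence in (1) is $D_0$, the log-loss regret is $D_1$, and $1-A_{1/2}$ is the squared Hellinger distance. We write $\mathrm{kl}(u\|v)$ for the KL divergence between Bernoulli distributions with means $u$ and $v$. We also write $\phi=\Phi'$ and $z_\tau=\Phi^{-1}(\tau)$.

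## IV. Hazard Scales

Regret is measured in the units of the response, while a divergence has no units. A transform therefore needs a scale. The appropriate one comes from the hazard rates $p/(1-F)$ and $p/F$.

*Definition 2 (Hazard Scales):* Let $\Lambda(p)$ and $\Lambda_\tau(p)$ be the smallest constants for which, almost everywhere,

$$F(1-F)\le\Lambda(p)\,p,\tag{4}$$

$$\min\{(1-\tau)F,\ \tau(1-F)\}\le\Lambda_\tau(p)\,p.\tag{5}$$

A scale is infinite if no such constant exists.

The left side of (5) is at most $F(1-F)$, so $0<\Lambda_\tau\le\Lambda$. By a formula of Bobkov and Houdré [14], $1/\Lambda$ is within a factor of two of the Cheeger constant. For log-concave densities, $\Lambda$ is therefore known to be comparable to the standard deviation [15]. We need the exact constants.

*Proposition 3 (Values of the Scales):*

(a) A logistic density with scale parameter $L$ has $\Lambda=\Lambda_\tau=L$.

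(b) A log-concave density with standard deviation $\sigma$ has

$$\Lambda_\tau(p)=\frac{\tau(1-\tau)}{p(F^{-1}(\tau))},\qquad \Lambda(p)\le\sigma.$$

Exponential densities attain $\Lambda(p)=\sigma$.

(c) The density $\mathcal N(\mu,\sigma^2)$ has $\Lambda_\tau=\sigma\tau(1-\tau)/\phi(z_\tau)$ and $\Lambda=\sqrt{\pi/8}\,\sigma$.

*Proof:* Part (a) follows from $F(1-F)=Lp$.

For (b), the positive function $\mathcal I=p\circ F^{-1}$ is concave on $(0,1)$, since its derivative $(\ln p)'\circ F^{-1}$ is nonincreasing [16]. Hence $v/\mathcal I(v)$ is nondecreasing and $(1-v)/\mathcal I(v)$ is nonincreasing. This gives the formula for $\Lambda_\tau$.

Next, fix $v_0\in(0,1)$. We must show $v_0(1-v_0)/\mathcal I(v_0)\le\sigma$. Since

$$\sigma^2=\frac12\int_0^1\!\!\int_0^1\Big(\int_u^{u'}\frac{dv}{\mathcal I(v)}\Big)^2du\,du',$$

replacing $\mathcal I$ by a supporting line at $v_0$ can only decrease $\sigma$. After reflection and scaling, it therefore suffices to treat $\mathcal I\equiv1$ and $\mathcal I(v)=c+v$ with $c\ge0$. The first is the uniform density, where $1/4<1/\sqrt{12}$. The case $c=0$ is a reflected exponential density, where $\Lambda=\sigma=1$. For $c>0$, the density is proportional to $e^y$ on an interval of length $4z=\ln(1+1/c)$. Then

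$$\max_v\frac{v(1-v)}{c+v}=(\sqrt{1+c}-\sqrt c)^2=\tanh z,$$

$$\sigma^2=1-\frac{z^2}{\sinh^2z\,\cosh^2z}\ge\tanh^2z.$$

For (c), the formula for $\Lambda_\tau$ follows from (b). The square $[-z,z]^2$ contains the disc of radius $z$, and comparing their standard Gaussian measures gives $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Equivalently, $\Phi(1-\Phi)\le\sqrt{\pi/8}\,\phi$, with equality at zero. ■

## V. Regret Transform Bound

We can now say how an error in the fitted distribution carries over to its quantiles.

*Theorem 4:* For all densities $p,p_*$, all $\tau\in(0,1)$ and all $\alpha\in[0,1]$,

$$\Delta\mathcal R_\tau(q_\tau^*)\le\big[(1-\alpha)\Lambda(p)+\alpha\Lambda_\tau(p_*)\big]\,D_\alpha(p\|p_*).\tag{6}$$

A scale with weight zero is omitted, and the remaining scales are assumed finite.

The order $\alpha$ decides which distribution must be regular. At $\alpha=0$ the predictive distribution is arbitrary, so it may be a mixture, as in a heteroscedastic Gaussian process. At $\alpha=1$ the truth is arbitrary, and the learner can compute the constant from its own prediction. For log-concave densities, each scale may be replaced by the standard deviation. If the scales are bounded over inputs, averaging (6) bounds the mean regret by a multiple of the mean divergence.

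For $0<\alpha<1$, the proof moves a cut point from the true quantile to the reported one. It tracks a quantity that starts at most at one and ends at least at $A_\alpha$. The following lemma shows that this quantity decays fast enough to pay for the regret accumulated on the way.

*Lemma 5:* Let $\alpha,\lambda,\tau\in(0,1)$, $\beta=1-\alpha$, $\nu=1-\lambda$, and $\psi(u)=\ln(1-\tau+\tau e^u)$. Suppose that the real numbers $s,t,H,G$ satisfy

$$\begin{gathered}0<s\le\alpha t,\qquad \psi(s)\ge\alpha\big(\nu\psi(t)+\lambda\tau t\big),\\ \alpha\lambda H\ge\psi'(t),\qquad \beta\nu G\ge\tau.\end{gathered}\tag{7}$$

Then

$$E:=\alpha H+\beta e^sG-H^\alpha G^\beta\ \ge\ e^{\psi(s)}\big(1-e^{-\psi(t)}\big).\tag{8}$$

*Proof:* Put $w=\psi(s)>0$ and $\theta=1-e^{-\psi(t)}\in(0,1)$. The weighted AM-GM inequality gives $B:=\alpha H+\beta G-H^\alpha G^\beta\ge0$. Since $e^w-1=\tau(e^s-1)$,

$$E=B+\frac{\beta G}{\tau}(e^w-1).\tag{9}$$

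*Case 1: $\nu\ge\alpha$.* By (9), $E\ge(e^w-1)/\nu$, so it suffices to prove $1-e^{-w}\ge\nu\theta$. Let $\kappa(u)=\psi(u)-\tau u$. Then $\kappa(0)=0$, and for $u>0$,

$$\kappa'(u)=(1-\tau)\big(1-e^{-\psi(u)}\big)>0,\qquad\frac{\tau(1-\tau)}{\kappa'(u)}=\tau+\frac1{e^u-1}.$$

Our goal is thus $\kappa'(s)\ge\nu\kappa'(t)$. Set $\gamma=s/t\le\alpha\le\nu$. By (7),

$$\kappa(s)\ge\alpha\nu\kappa(t)+\tau(\alpha t-s)\ge\gamma\nu\kappa(t),$$

which means that $\int_0^t[\kappa'(\gamma u)-\nu\kappa'(u)]\,du\ge0$. The integrand has the same sign as

$$\omega(u)=\lambda\tau+\frac1{e^u-1}-\frac{\nu}{e^{\gamma u}-1}.$$

Because $\sinh(\gamma u/2)\le\gamma\sinh(u/2)$ and $\gamma\le\nu$,

$$\omega'(u)=\frac{\nu\gamma}{4\sinh^2(\gamma u/2)}-\frac1{4\sinh^2(u/2)}\ge0.$$

If $\omega(t)$ were negative, the integrand would be negative throughout $(0,t]$. Hence $\omega(t)\ge0$, as required.

*Case 2: $\nu<\alpha$.* We first show

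$$B\ge\alpha\beta\big[H(1-e^{-t})-Gt\big].$$

If $H\le G$, the right side is nonpositive. If $H=Ge^z$ with $z>0$, then

$$\frac BG=\sum_{j\ge2}(\alpha-\alpha^j)\frac{z^j}{j!}\ge\alpha\beta(e^z-1-z)\ge\alpha\beta\big[e^z(1-e^{-t})-t\big],$$

where the last step uses $e^{z-t}\ge1+z-t$.

Since $\psi'(t)(1-e^{-t})=\theta$, it follows from (7) that $B\ge\lambda B\ge\beta\theta-\alpha\beta\lambda Gt$. We substitute this into (9) and use $\alpha\lambda\tau t\le w-\alpha\nu\psi(t)$ to get

$$E\ge\beta\theta+\frac{\beta G}{\tau}\big[e^w-1-w+\alpha\nu\psi(t)\big].$$

The bracket is nonnegative, so we may replace $\beta G/\tau$ by $1/\nu$. Let $g(v)=-v-\ln(1-v)=\sum_{j\ge2}v^j/j$. Then $\psi(t)=\theta+g(\theta)$, and

$$E\ge\theta+\alpha g(\theta)+\frac{e^w-1-w}{\nu}.$$

For $v\in(0,1)$, the inequality $(1-v)e^w\ge1+w+\ln(1-v)$ rearranges to $e^w-1-w\ge v(e^w-1)-g(v)$. We take $v=\nu\theta$, for which the series gives $g(\nu\theta)\le\nu^2g(\theta)$. Therefore

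$$E\ge\theta e^w+(\alpha-\nu)g(\theta)\ge\theta e^w.\qquad ■$$

*Proof:* [Theorem 4] Reflecting the response and replacing $\tau$ by $1-\tau$ preserves both sides of (6), so we may assume $q^{opt}<q_\tau^*$. Write $L=\Lambda(p)$, $L_*=\Lambda_\tau(p_*)$ and $r(y)=\Delta\mathcal R_\tau(y)$. If $L_*$ is finite, (5) gives

$$p_*\ge(1-\tau)F_*/L_*\quad\text{a.e. on }(-\infty,q_\tau^*].\tag{10}$$

If $L$ is finite, $y\ge q^{opt}$ and $F(y)<1$, then (3) and (4) give

$$r(y)\le L\int_\tau^{F(y)}\frac{v-\tau}{v(1-v)}\,dv=L\,\mathrm{kl}(\tau\|F(y)).\tag{11}$$

*The case $\alpha=0$.* Data processing with the event $\{y\le q_\tau^*\}$ gives $KL(p_*\|p)\ge\mathrm{kl}(\tau\|F(q_\tau^*))$. This is infinite if $F(q_\tau^*)=1$. Otherwise (11) proves the claim.

*The case $\alpha=1$.* Let $\eta=1/L_*$, and let $X$ be the loss difference (2) at $q=q_\tau^*$. By (10), $e^{-\eta(1-\tau)y}F_*(y)$ is nondecreasing for $y\le q_\tau^*$. Thus $F_*(q_\tau^*-z)\le\tau e^{-\eta(1-\tau)z}$ for $z\ge0$, and

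$$\begin{aligned}\mathbf E_{p_*}e^{\eta X}&=e^{-\eta\tau d}\Big(1+\eta\int_0^de^{\eta z}F_*(q_\tau^*-z)\,dz\Big)\\&\le e^{-\eta\tau d}\Big(1+\eta\tau\int_0^de^{\eta\tau z}\,dz\Big)=1.\end{aligned}$$

The Donsker-Varadhan inequality $\eta\,\mathbf E_pX\le KL(p\|p_*)+\ln\mathbf E_{p_*}e^{\eta X}$ proves the claim.

*The case $0<\alpha<1$.* Set

$$\beta=1-\alpha,\qquad C=\frac L\alpha+\frac{L_*}\beta,\qquad\lambda=\frac L{\alpha C},\qquad\nu=\frac{L_*}{\beta C}=1-\lambda.$$

For $y\in[q^{opt},q_\tau^*]$, define

$$a(y)=\Big(\frac{\tau}{F_*(y)}\Big)^\beta\int_{-\infty}^yp^\alpha p_*^\beta,\qquad b(y)=(1-\tau)^\beta(1-F(y))^\alpha,$$

with $a(y)=0$ if $F_*(y)=0$. Let $M=a+b$ and $N=e^{-r/C}$. Hölder's inequality on $(-\infty,y]$ gives $a\le\tau^\beta F^\alpha$, so $M(q^{opt})\le1=N(q^{opt})$. Hölder's inequality on $(q_\tau^*,\infty)$ gives $A_\alpha\le M(q_\tau^*)$. It therefore suffices to prove $M(q_\tau^*)\le N(q_\tau^*)$, because $r(q_\tau^*)\le-C\ln A_\alpha$ is exactly (6).

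The function $M$ is absolutely continuous on compact intervals where $F_*>0$. It is also continuous on the whole interval. Indeed, if $F_*$ has a largest zero $y_0$, then Hölder's inequality gives $a(y)\le\tau^\beta(F(y)-F(y_0))^\alpha$ for $y>y_0$.

We claim that $F_*>0$ on the set $\{M>N\}$, and that

$$-\frac{M'}{M}\ge\frac{F-\tau}{C}=-\frac{N'}{N}\quad\text{a.e. on }\{M>N\}.\tag{12}$$

First consider the points of this set where $F=1$. There $a=M>0$, so $F_*>0$. In the interior of the half-line $\{F=1\}$, the function $M$ is a constant multiple of $F_*^{-\beta}$. By (10), almost everywhere, $-M'/M=\beta p_*/F_*\ge(1-\tau)/C$.

Now consider the points where $F<1$. With $\psi$ as in Lemma 5, define $t\ge0$ and $s\in[-\infty,\infty)$ by

$$\frac F{1-F}=\frac{\tau e^t}{1-\tau},\qquad\frac ab=\frac{\tau e^s}{1-\tau}.$$

Direct substitution gives

$$F=\psi'(t),\qquad 1-F=(1-\tau)e^{-\psi(t)},\qquad\mathrm{kl}(\tau\|F)=\psi(t)-\tau t,$$

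$$b=(1-\tau)e^{-\alpha\psi(t)},\qquad M=e^{\psi(s)-\alpha\psi(t)}.$$

The bound $a\le\tau^\beta F^\alpha$ says that $s\le\alpha t$. By (11), $\ln N\ge-\alpha\lambda(\psi(t)-\tau t)$, so $M>N$ implies

$$\psi(s)>\alpha\big(\nu\psi(t)+\lambda\tau t\big)\ge0.$$

In particular $s>0$, so $a>0$ and $F_*>0$. Put

$$H=\frac{Cp}{1-F},\qquad G=\frac{C\tau p_*}{(1-\tau)F_*}.$$

By (4) and (10), the last two conditions in (7) hold almost everywhere. Differentiation gives $Ca'=b(H^\alpha G^\beta-\beta e^sG)$ and $Cb'=-\alpha bH$. Lemma 5 now yields

$$-\frac{CM'}M=(1-\tau)e^{-\psi(s)}E\ge(1-\tau)\big(1-e^{-\psi(t)}\big)=F-\tau,$$

which proves (12).

Finally, suppose $M(q_\tau^*)>N(q_\tau^*)$, and let $y_1$ be the last point of the interval with $M(y_1)\le N(y_1)$. On $(y_1,q_\tau^*]$, the ratio $M/N$ is locally absolutely continuous, and by (12) it is nonincreasing. By continuity at $y_1$ it is at most one, a contradiction. ■

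For Gaussian distributions, the linear bound can be paired with a square-root bound that takes over when the divergence is large. Let $\bar\tau=\max\{\tau,1-\tau\}$.

*Corollary 6 (Gaussian Transforms):*

(a) If $p=\mathcal N(\mu,\sigma^2)$ and $p_*$ is any distribution with $KL(p_*\|p)\le\epsilon$, then

$$\Delta\mathcal R_\tau(q_\tau^*)\le\sigma\min\Big\{\sqrt{\pi/8}\;\epsilon,\ \sqrt{2\bar\tau\epsilon}\Big\}.\tag{13}$$

(b) If $p_*=\mathcal N(\mu_*,\sigma_*^2)$ and $p$ is any distribution with $KL(p\|p_*)\le\epsilon$, then

$$\Delta\mathcal R_\tau(q_\tau^*)\le\sigma_*\min\Big\{\frac{\tau(1-\tau)}{\phi(z_\tau)}\,\epsilon,\ \sqrt{2\bar\tau\epsilon}\Big\}\le\sqrt{\pi/8}\,\sigma_*\epsilon.\tag{14}$$

If both distributions are Gaussian, the term $\bar\tau\sqrt{2(1+z_\tau^2)\epsilon}$ may be included in either minimum.

*Proof:* A finite divergence forces the unrestricted distribution to have a density. The linear terms then follow from Theorem 4 and Proposition 3.

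Let $W^2=\int_0^1(F_*^{-1}-F^{-1})^2dv$. Talagrand's transportation inequality [17] gives $W^2\le2\sigma^2\epsilon$ in (a) and $W^2\le2\sigma_*^2\epsilon$ in (b). If $q_\tau^*\ge q^{opt}$, then (3) and the Cauchy-Schwarz inequality give

$$\Delta\mathcal R_\tau(q_\tau^*)=\int_\tau^{F(q_\tau^*)}\big(q_\tau^*-F^{-1}(v)\big)dv\le\int_\tau^1|F_*^{-1}-F^{-1}|\,dv\le\sqrt{1-\tau}\,W.$$

In the opposite case, reflection gives $\sqrt\tau\,W$.

For two Gaussians, we follow the Lipschitz argument of [2]. Here $W^2=(\mu-\mu_*)^2+(\sigma-\sigma_*)^2$, so $|q_\tau^*-q^{opt}|\le\sqrt{1+z_\tau^2}\,W$. By (3), the regret is $\bar\tau$-Lipschitz. ■

*Remark:* For $\tau\ge1/2$, Corollary 6 is strictly smaller than (1) for all $\sigma,\epsilon>0$. For every $\tau<1/2$, (1) fails as printed. To see this, take $\sigma_*=\sigma$ and $\mu_*=\mu+\sigma\sqrt{2\epsilon}$, and divide both the regret and (1) by $\sigma\sqrt{2\epsilon}$. As $\sigma,\epsilon\to\infty$, the regret tends to $1-\tau$ and the bound tends to $\tau(1+|z_\tau|)$. The latter is smaller, since $1-2\tau\ge2|z_\tau|\phi(z_\tau)$ and $\tau\le\frac12e^{-z_\tau^2/2}<2\phi(z_\tau)$. The cause is [2, Lemma 6], which assigns the Lipschitz constant $1/\sigma$ to $q\mapsto(\mu-q)\Phi((q-\mu)/\sigma)$, a function whose slope tends to $-1$.

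## VI. Optimality of the Bound

We now show that the hazard scales, and the weights attached to them, are forced by the problem. The suprema below include all admissible choices of $q_\tau^*$ and range over pairs with positive finite divergence.

*Theorem 7:*

(a) For every density $p$,

$$\sup_{\tau,\,p_*}\frac{\Delta\mathcal R_\tau(q_\tau^*)}{KL(p_*\|p)}=\Lambda(p).$$

(b) For every density $p_*$,

$$\sup_{\tau,\,p}\frac{\Delta\mathcal R_\tau(q_\tau^*)}{KL(p\|p_*)}=\Lambda(p_*).$$

If $p_*$ is log-concave, the supremum over $p$ at each fixed $\tau$ equals $\Lambda_\tau(p_*)$.

(c) Fix $\alpha\in(0,1)$. If Theorem 4 holds with the bracket in (6) replaced by $c\,\Lambda(p)+c_*\Lambda_\tau(p_*)$, then $c\ge1-\alpha$ and $c_*\ge\alpha$.

Parts (a) and (b) include infinite values. A linear KL transform, uniform over levels and over the other distribution, thus exists exactly when the relevant scale $\Lambda$ is finite. The constant $\sqrt{\pi/8}$ in (13) is the best one valid for all levels and all $p_*$. The coefficient $\tau(1-\tau)/\phi(z_\tau)$ in (14) is the best one at each level. Even for two Gaussians the linear rate cannot be improved: by (3), a small shift of the mean has regret asymptotic to $\sigma\phi(z_\tau)\epsilon$.

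*Proof:* The upper bounds in (a) and (b) follow from Theorem 4.

For (a), take $y$ with $u=F(y)\in(0,1)$ and $F'(y)=p(y)$. For small $\delta>0$, put $\tau=u-\delta$. Obtain $p_*$ by multiplying $p$ by $\tau/u$ to the left of $y$ and by $(1-\tau)/(1-u)$ to the right. We may then take $q_\tau^*=y$, and

$$KL(p_*\|p)=\mathrm{kl}(\tau\|u)\sim\frac{\delta^2}{2u(1-u)}\qquad(\delta\to0).$$

For any $\ell>p(y)$, we have $F(y-z)\ge u-\ell z$ for all small $z\ge0$. For small $\delta$, the regret is therefore at least $\int_0^\infty(\delta-\ell z)_+dz=\delta^2/(2\ell)$. Letting $\delta\to0$ shows that the supremum is at least $u(1-u)/\ell$. Letting $\ell\downarrow p(y)$ and taking the essential supremum over $y$ gives $\Lambda(p)$.

For (b), take $y$ with $\tau=F_*(y)\in(0,1)$ and $F_*'(y)=p_*(y)$, and let $q_\tau^*=y$. Reweight $p_*$ in the same way to obtain $p$ with $F(y)=u=\tau+\delta$. Then $KL(p\|p_*)=\mathrm{kl}(u\|\tau)\sim\delta^2/(2\tau(1-\tau))$. For $\ell>p_*(y)$ and small $z\ge0$, we have $F(y-z)\ge u-(u/\tau)\ell z$, so the regret is at least $\tau\delta^2/(2u\ell)$ for small $\delta$. The supremum at this level is thus at least $\tau(1-\tau)/p_*(y)$. Definition 2 and Proposition 3(b) give the two claims.

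For (c), let $p$ and $p_*$ be logistic with scales $L,L_*$ and centers $0,d$, and let $d\to\infty$. The regret is $(1-\tau)d+O(1)$. Restricting the integral $A_\alpha$ to $[d,d+1]$ or to $[0,1]$ gives

$$-\ln A_\alpha\le d\,\min\{\alpha/L,\ (1-\alpha)/L_*\}+O(1).$$

Hence $cL+c_*L_*\ge(1-\tau)\max\{(1-\alpha)L,\alpha L_*\}$. Letting $\tau\to0$, and then either $L_*\to0$ or $L\to0$, completes the proof. ■

## VII. Sequential Estimation and Examples

The intermediate orders in Theorem 4 let us pass from the log loss on observed data to a high-probability guarantee. In round $i$, an input $x_i$ is chosen, possibly depending on the past, and the learner announces an everywhere positive density $p_{*i}$. The response $y_i$ then has conditional density $p_i$. Let $\Delta\mathcal R_{\tau,i}$ be the regret of the reported $\tau$-th quantile in that round, and let $S_m=\sum_{i\le m}\ln\big(p_i(y_i)/p_{*i}(y_i)\big)$.

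*Corollary 8 (Cumulative Regret):* Suppose that $\Lambda(p_i)\le L$ and $\Lambda(p_{*i})\le L_*$ in all rounds. Fix $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, for all $m$,

$$\sum_{i=1}^m\sup_\tau\Delta\mathcal R_{\tau,i}\le\Big(\frac L\alpha+\frac{L_*}{1-\alpha}\Big)\Big((1-\alpha)S_m+\ln\frac1\delta\Big).\tag{15}$$

*Proof:* We use a standard normalization of the likelihood ratio (cf. [18]). With $A_{\alpha,i}=\int p_i^\alpha p_{*i}^{1-\alpha}$, the process $e^{-(1-\alpha)S_m}/\prod_{i\le m}A_{\alpha,i}$ is a nonnegative martingale with mean one. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, $-\sum_{i\le m}\ln A_{\alpha,i}\le(1-\alpha)S_m+\ln(1/\delta)$ for all $m$. Applying Theorem 4 in each round gives (15). ■

We illustrate the results on the two noise families used in the synthetic experiments of [2].

*Example 1 (Gaussian Noise):* Let $p_i=\mathcal N(f(x_i),\sigma_n^2)$, where $f$ lies in the reproducing kernel Hilbert space of a kernel $k$ with $k(x,x)\le1$. Let $p_{*i}$ be the predictive density of the zero-mean Gaussian process with this kernel and noise variance. Both distributions have variance at most $1+\sigma_n^2$.

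Write $K$ for the kernel matrix and $Y$ for the response vector after $m$ rounds. The product $\prod_ip_{*i}(y_i)$ is the $\mathcal N(0,K+\sigma_n^2I)$ density at $Y$, and

$$Y^T(K+\sigma_n^2I)^{-1}Y=\min_h\Big\{\|h\|_k^2+\sigma_n^{-2}\sum_i(y_i-h(x_i))^2\Big\}.$$

Taking $h=f$ gives the known bound $2S_m\le\|f\|_k^2+\ln\det(I+\sigma_n^{-2}K)$ [19]. By (15) with $\alpha=1/2$, with probability at least $1-\delta$ and for all $m$,

$$\sum_{i=1}^m\sup_\tau\Delta\mathcal R_{\tau,i}\le\sqrt{\frac{\pi(1+\sigma_n^2)}8}\Big(\|f\|_k^2+\ln\det(I+\sigma_n^{-2}K)+4\ln\frac1\delta\Big).$$

For the squared exponential kernel on a bounded Euclidean domain, the log-determinant is polylogarithmic in $m$ [20]. The Quantile GP estimator of [2] then has average regret $O(\mathrm{polylog}(m)/m)$, simultaneously at all levels.

*Example 2 (Chi-squared Noise):* Let $y=\mu+\sigma\xi$ with $\xi\sim\chi^2_{(1)}$. Every Gaussian $p_*$ has $KL(p_*\|p)=\infty$, so no bound in that direction is informative. In contrast, $KL(p\|p_*)$ is finite and (14) applies. Moreover, the reciprocal hazard rate of $\xi$ at $v>0$ is $\int_0^\infty(1+z/v)^{-1/2}e^{-z/2}dz$, which increases to $2$. Hence $\Lambda(p)=2\sigma$, and Theorem 4 gives a finite bound for every $\alpha\in(0,1]$, although $p$ is not log-concave.

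## VIII. Conclusions and Future Research

The reduction from quantile estimation to distribution modeling has regret linear in the modeling error. The constant is a weighted mean of two hazard scales, and the weights are optimal. When the error is log-loss regret, only the predictive distribution enters the constant, so the guarantee holds however the model is misspecified.

Two questions remain. For $0<\alpha<1$ we have found the best constant that is linear in the two scales, but a nonlinear function of the scales and the level could be smaller. Heavy-tailed predictive distributions such as Student's $t$ have $\Lambda=\infty$, so Theorem 7 rules out a uniform linear transform for them, and the best transform in that case has yet to be determined.

## References

[1] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, no. 1, pp. 33–50, 1978.

[2] N. Quadrianto, K. Kersting, M. D. Reid, T. S. Caetano, and W. L. Buntine, "Kernel conditional quantile estimation via reduction revisited," in *ICDM*, 2009, pp. 938–943.

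[3] J. Langford, R. Oliveira, and B. Zadrozny, "Predicting conditional quantiles via reduction to classification," in *UAI*, 2006.

[4] I. Steinwart and A. Christmann, "Estimating conditional quantiles with the help of the pinball loss," *Bernoulli*, vol. 17, no. 1, 2011.

[5] J. Chai, J. Fan, and Y. Gu, "Neural generative distributional regression," arXiv:2605.02062, 2026.

[6] J. Sousa and R. Henriques, "Preference alignment for probabilistic forecasts: The decision rule matters more than the objective," arXiv:2612.22554, 2026.

[7] N. Merhav and M. Feder, "Universal prediction," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[8] A. Xu and M. Raginsky, "Minimum excess risk in Bayesian learning," *IEEE Trans. Inf. Theory*, vol. 68, no. 12, 2022.

[9] D. J. Foster and A. Krishnamurthy, "Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination," in *NeurIPS*, 2021.

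[10] A. Painsky and G. W. Wornell, "Bregman divergence bounds and universality properties of the logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[11] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning," *J. Mach. Learn. Res.*, vol. 16, 2015.

[12] N. Syring and R. Martin, "Gibbs posterior concentration rates under sub-exponential type losses," *Bernoulli*, vol. 29, no. 2, 2023.

[13] "Learning rate selection for generalized Bayesian posteriors by covariance matching," arXiv:2612.21191, 2026.

[14] S. G. Bobkov and C. Houdré, "Isoperimetric constants for product probability measures," *Ann. Probab.*, vol. 25, no. 1, 1997.

[15] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, no. 4, 1999.

[16] S. G. Bobkov, "Extremal properties of half-spaces for log-concave distributions," *Ann. Probab.*, vol. 24, no. 1, 1996.

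[17] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[18] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, no. 5, 2006.

[19] S. M. Kakade, M. W. Seeger, and D. P. Foster, "Worst-case bounds for Gaussian process models," in *NIPS*, 2005.

[20] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting: No regret and experimental design," in *ICML*, 2010.
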